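# Minimal Noninteger Polyhedra Beyond Odd Holes and Antiholes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sebő proved that the fractional vertices of a minimal noninteger intersection of a set-packing and a set-covering polyhedron are defined by partitionable clutters, mixed odd circuits, or degenerate clutters. Without covering constraints, the Strong Perfect Graph Theorem reduces the partitionable clutters to odd holes and antiholes. We show that no such reduction holds for polyhedrally minimal mixed systems: *for all $\alpha,\omega\ge2$, the circulant partitionable graph on $\alpha\omega+1$ vertices defines the unique fractional vertex of such a system.* We also prove a lower bound on the number of inequalities, valid for every partitionable graph. It shows that the size of the construction has the optimal exponent when $\alpha\le\omega^{1-\varepsilon}$ and $\omega\to\infty$. Finally, we construct infinitely many excluded minors for full integrality whose packing part is a single row and whose covering part is nonideal, but not minimal nonideal.

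## 1 Introduction

A *system* is a pair $(A^\le,A^\ge)$ of clutters on a set $V$ of $n$ elements. Sets are identified with their incidence vectors, and clutters with their 0–1 matrices. The polyhedron of the system is $P=P^\le\cap P^\ge$, where
$$P^\le=\{x\ge0:A^\le x\le\underline1\},\qquad P^\ge=\{x\ge0:A^\ge x\ge\underline1\}.$$
The rows of $A^\le$ are the *packing* rows and those of $A^\ge$ the *covering* rows. The system is *simple* if no row is of both kinds. The empty polyhedron counts as integer. A superscript $v$ denotes projection along the coordinate $v$, and $I$, $J$ are the identity and the all 1 matrix.

Let $X,Y\subseteq V$ be disjoint. The *minor* $(X,Y)$ of the system is obtained by discarding the covering rows that meet $Y$, and then the columns in $X\cup Y$ and the dominated rows. It is *proper* if $X\cup Y\neq\emptyset$. A system is *fully integer* if all its minors have integer polyhedra. When $P$ is noninteger, Sebő [14] calls the system

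- *combinatorially minimal noninteger* if all proper minors have integer polyhedra;
- *polyhedrally minimal noninteger* if $P\cap\{x_v=0\}$ and $P^v$ are integer for all $v$;
- *minimal noninteger* if, for all $v$, the polyhedron $P\cap\{x_v=0\}$ is integer and some integer polyhedron lies between $P^v$ and $(P^\le)^v\cap(P^\ge)^v$.

The third notion includes the other two. Sebő's description of such systems contains the theorems of Lovász [11], Padberg [13] and Lehman [10]. We need the following part of it.

**Theorem A** ([14], Theorem 2 and Lemmas 4, 5, 8). *The polyhedron of a simple minimal noninteger system has at most two fractional vertices. Let $w$ be a fractional vertex at which no covering row is tight. Then the tight rows form an $n\times n$ matrix $A$, the neighbours of $w$ form an $n\times n$ 0–1 matrix $B$, and for a suitable order of the rows and some integers $\alpha\geq1$, $\omega\geq2$,*
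$$AB^T=B^TA=J-I,\quad AJ=JA=\omega J,\quad BJ=JB=\alpha J,\quad n=\alpha\omega+1.\tag{1}$$

Here $w=\frac1\omega\underline1$. We call $w$ an *$(\alpha,\omega)$-vertex* and $A$ its *core*. For $\alpha,\omega\ge2$, the solutions of (1) are the matrices of maximum cliques and maximum stable sets of partitionable graphs [3]. The basic solution is the *web*, where $V=\mathbb Z_n$ and the rows are
$$A_i=\{i,i+1,\dots,i+\omega-1\},\qquad B_i=\{i+\omega,i+2\omega,\dots,i+\alpha\omega\}.\tag{2}$$

Which solutions of (1) really occur? Suppose first that there are no covering rows. Chvátal [2] excluded the webs with $\alpha,\omega\ge3$, and the Strong Perfect Graph Theorem [1] excludes everything with $\alpha,\omega\geq3$. The same conclusion holds for combinatorially minimal systems, since their packing part is perfect or minimal imperfect [14, Section 5.2]. The circular examples of [14, Section 5.1] also have minimal imperfect packing parts. One may therefore hope to add "$\min\{\alpha,\omega\}\le2$" to Theorem A. We show that, on the contrary, every pair $\alpha,\omega\ge2$ occurs.

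*Example 1.* Let $V=\mathbb Z_{10}$. Take the ten triples of consecutive elements as packing rows, and the covering rows
$$0123,\ 0126,\ 0129,\ 0156,\ 0159,\ 0189,\ 0456,\ 0459,\ 0489,\ 0789.$$
The even elements and the odd elements each induce a pentagon in the web. The two corresponding half-integer vertices of $P^\le$ are cut off by $0159$ and $0456$. Theorem 1 below shows that no new fractional vertex is created, and that $\frac13\underline1$ is the only one left.

Sebő also points out an asymmetry in his results on minors: the packing part can be taken minimal imperfect, whereas the covering part is only claimed to be partitionable or degenerate. We show that this asymmetry cannot be removed.

Gasparyan [6] and Gasparyan, Preissmann and Sebő [7] give further treatments of the common generalization. Király and Pap [8] prove a different one, for two types of covering inequalities. Cornuéjols and Novick [4] construct minimal nonideal matrices by adding rows to a given core, and we borrow a device of theirs in Section 6. See [12] for later work on cores. I know of no earlier minimal noninteger system with an $(\alpha,\omega)$-vertex where $\alpha,\omega\geq3$.

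Section 2 states the results. Section 3 introduces the coordinates used for the construction in Section 4 and for the lower bound in Section 5. Section 6 treats the covering case, and Section 7 contains a further example and comments.

## 2 Results

**Theorem 1.** *Let $\alpha,\omega\ge2$, $n=\alpha\omega+1$ and $V=\mathbb Z_n=\{0,\dots,n-1\}$. Let $A^\le$ consist of the sets $A_i$ of (2), and let $A^\ge$ consist of the $\binom{\alpha+\omega-1}{\alpha-1}$ sets*
$$\{0,v_1,\dots,v_\omega\},\qquad 0<v_1<\dots<v_\omega<n,\quad v_j\equiv j\pmod\omega .$$
*Then $P$ is the convex hull of $w=\frac1\omega\underline1$, the sets $B_i$, and the stable sets of the web that contain $0$. The system is simple and polyhedrally minimal noninteger. Its only fractional vertex is the $(\alpha,\omega)$-vertex $w$. Moreover, $A^\ge$ is ideal and no row of the system is redundant.*

The construction uses many inequalities. This cannot be avoided when $\omega$ is much larger than $\alpha$, whichever partitionable graph is used.

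**Theorem 2.** *Suppose that a simple minimal noninteger system with $m$ rows in total has an $(\alpha,\omega)$-vertex, where $\alpha,\omega\ge2$. Then*
$$m\ \ge\ \frac12\left(\frac{\omega+1}{(\alpha+2)\ln(\omega+1)}\right)^{\alpha-1}.$$
*If the core is a web, then also $m\ge\frac12e^{\min\{\alpha,\omega\}/44}$.*

Let $f(\alpha,\omega)$ be the least number of rows of a simple minimal noninteger system with an $(\alpha,\omega)$-vertex.

**Corollary 1.** *Fix $\varepsilon>0$. As $\omega\to\infty$, uniformly for $2\le\alpha\le\omega^{1-\varepsilon}$,*
$$f(\alpha,\omega)=\binom{\alpha+\omega-1}{\alpha-1}^{1+o(1)}.$$
*In particular, $f(\alpha,\omega)=\omega^{\alpha-1+o(1)}$ for fixed $\alpha\geq 2$.*

*Proof.* For $2\le\alpha\le\omega$, the binomial coefficient is at least $n/2$ and lies between $(\omega/\alpha)^{\alpha-1}$ and $(4e\omega/\alpha)^{\alpha-1}$. By Theorem 1, $f$ is at most three times this coefficient. By Theorem 2, $\ln f\ge(\alpha-1)(\ln(\omega/\alpha)-O(\ln\ln\omega))$. Finally, $\ln(\omega/\alpha)\ge\varepsilon\ln\omega$. □

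The last result concerns the excluded minors for full integrality.

**Theorem 3.** *For every odd $n\ge15$ there is a combinatorially minimal noninteger system on $n$ elements in which $A^\le$ has a single row and $A^\ge$ has the edge set of a pentagon as a proper minor.*

The only noninteger minor of this system is the system itself. Its packing part is perfect, it is not a mixed odd circuit, and its covering part is not minimal nonideal. Hence:

**Corollary 2.** *In the covering alternative of Theorem 1 and of Corollaries 3 and 6 of [14], "partitionable" cannot be replaced by "minimal nonideal".*

## 3 From the Core to Slack Coordinates

In this section $A,B$ are any 0–1 matrices satisfying (1), with rows $A_i,B_i$, and $w=\frac1\omega\underline1$. For $x\in\mathbb R^V$ put
$$s(x)=\underline1-Ax,\qquad t(x)=\alpha-x(V).$$
Thus $t(x)\ge0$ is the rank inequality that cuts off $w$.

**Lemma 1.** *The map $x\mapsto(s(x),t(x))$ is an affine bijection from $\mathbb R^V$ onto the hyperplane $\sum_i s_i-\omega t=1$. Its inverse is*
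$$x=B^Ts-t\underline1.\tag3$$
*It sends $B_i$ to $(e_i,0)$ and $w$ to $(0,-1/\omega)$. If the image of $x$ is a nonnegative combination of the images of some points, then $x$ is a convex combination of these points.*

*Proof.* We have $\sum_is_i(x)=n-\omega x(V)=1+\omega t(x)$ and
$$B^Ts(x)=\alpha\underline1-(J-I)x=x+t(x)\underline1 .$$
So the map is an affine injection into a hyperplane of dimension $n$, and hence a bijection. The images of $B_i$ and $w$ follow from (1). Applying the linear form $\sum_i s_i-\omega t$ to a nonnegative combination as in the statement shows that its coefficients sum to 1. □

**Lemma 2.** *Suppose that the polyhedron $P$ of a system is bounded, contains every $B_i$, and has $w$ as its only fractional vertex. Then the system is polyhedrally minimal noninteger.*

*Proof.* The face $P\cap\{x_v=0\}$ does not contain $w$, so it is integer. By $B^TA=J-I$, the $\omega$ sets $B_i$ with $v\in A_i$ partition $V\setminus\{v\}$. So $w^v$ is the average of their projections. Therefore $P^v$ is the convex hull of the projections of the integer points of $P$. □

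We shall use covering rows of a special form. Let $C$ be a set of $\alpha-1$ indices such that the rows $A_i$, $i\in C$, are pairwise disjoint. Put $T_C=V\setminus\bigcup_{i\in C}A_i$. Then $|T_C|=\omega+1$, and $x(T_C)=x(V)-(\alpha-1)+s(C)$, where $s(C)=\sum_{i\in C}s_i(x)$. Hence
$$x(T_C)\ge1\iff s(C)\ge t.\tag4$$
In particular, $w$ and all $B_i$ satisfy this constraint.

## 4 Windows and the Decomposition Lemma

Now let $A,B$ be the web (2). A set is stable if it meets every $A_i$ at most once. Put $N=(\alpha-1)\omega+1=n-\omega$. The rows $A_i$ avoiding $0$ are those with index in $M=\{1,\dots,N\}$. Let $\mathcal C$ be the family of $(\alpha-1)$-subsets of $M$ whose elements differ pairwise by at least $\omega$.

The covering rows of Theorem 1 are exactly the sets $T_C$, $C\in\mathcal C$. Indeed, the congruences $v_j\equiv j$ say that each of the $\omega+1$ possibly empty gaps of $\{0,v_1,\dots,v_\omega\}$ has length divisible by $\omega$. Distributing $\alpha-1$ intervals among $\omega+1$ gaps gives the stated number of rows.

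A *window* is a set $W_v=\{v-\omega+1,\dots,v\}\subseteq M$, where $\omega\le v\le N$. It lists the rows $A_i$ containing $v$. If the windows $W_v$, $v\in Z$, are pairwise disjoint, then $S=\{0\}\cup Z$ is stable, and its image under Lemma 1 is
$$\Big(M\setminus\bigcup_{v\in Z}W_v,\ \ \alpha-1-|Z|\Big).\tag5$$

**Lemma 3.** *A union of $k\le\alpha-2$ windows is contained in a union of $k$ pairwise disjoint windows.*

*Proof.* Among the lists of $k$ windows covering the given union, with repetitions allowed, take one with the largest union. Suppose two of its windows overlap. Let $L$ be the maximal interval of the union that contains them, and let $c$ be the number of listed windows inside $L$. Then $\omega\le|L|<c\omega<N$. So $L$ extends by one element to an interval of $M$, and this interval is again a union of $c$ windows. This contradicts the choice of the list. □

The next lemma is the main step. Its proof uses the standard rounding for interval matrices, by a shifted arithmetic progression.

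**Lemma 4.** *Let $s\ge0$ and $t>0$ satisfy $s(C)\ge t$ for all $C\in\mathcal C$. Then some nonnegative combination of the images of stable sets containing $0$ equals $(s',t)$ with $s'\le s$.*

*Proof.* Consider the linear program
$$\min\Big\{\sum_{i\in M}s_iy_i:\ y\in\mathbb R^M_+,\ y(M)=\alpha-1,\ y(W_v)\le1\ \ (\omega\le v\le N)\Big\}.$$
Its rows are intervals, so its matrix is totally unimodular. Its integer solutions are the members of $\mathcal C\ne\emptyset$. Its value is therefore at least $t$. By duality there are $\lambda\in\mathbb R$ and $z\ge0$ with
$$(\alpha-1)\lambda-\sum_vz_v\ge t,\qquad \lambda-\sum_{v:\,i\in W_v}z_v\le s_i\quad(i\in M).\tag6$$
The first inequality gives $\lambda>0$.

Place half-open intervals $L_\omega,\dots,L_N$ of lengths $z_\omega,\dots,z_N$ on the real line, consecutively and in this order. For $\theta\in[0,\lambda)$ let
$$Z_\theta=\{v:\ L_v\cap(\theta+\lambda\mathbb Z)\ne\emptyset\}.$$
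The set of $\theta$ with $v\in Z_\theta$ has measure at most $z_v$. So (6) gives
$$\int_0^\lambda(\alpha-1-|Z_\theta|)\,d\theta\ge t.\tag7$$
Fix $i\in M$. The $v$ with $i\in W_v$ are consecutive, so their intervals $L_v$ form a single interval. Hence the set of $\theta$ with $i\notin\bigcup_{v\in Z_\theta}W_v$ has measure
$$\max\Big\{0,\ \lambda-\sum_{v:\,i\in W_v}z_v\Big\}\le s_i.\tag8$$

Discard the $\theta$ with $|Z_\theta|\ge\alpha-1$. This preserves (7). For each remaining $Z_\theta$, Lemma 3 gives $|Z_\theta|$ disjoint windows covering $\bigcup_{v\in Z_\theta}W_v$, and thus a stable set $S_\theta\ni0$.

Integrate the image (5) of $S_\theta$ over the remaining $\theta$. The result is a finite nonnegative combination $(s'',t'')$ of images of stable sets containing $0$. By (8) we have $s''\le s$, and by (7) we have $t''\ge t$. Multiply the combination by $t/t''$. □

**Proof of Theorem 1.** The points $w$ and $B_i$ lie in $P$ by (4). So does every stable set containing $0$, since $0$ belongs to all covering rows.

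Conversely, let $x\in P$ have image $(s,t)$, so that $s\geq0$. If $t\le0$, then $(s,t)$ is a nonnegative combination of the $(e_i,0)$ and $(0,-1/\omega)$. If $t>0$, then Lemma 4 applies by (4), and the remainder $(s-s',0)$ is a nonnegative combination of the $(e_i,0)$. Lemma 1 now gives the description of $P$.

The constraints tight at $w$ are exactly the $n$ rows of the nonsingular matrix $A$. So $w$ is a vertex, and no packing row is redundant. The other generators of $P$ are integer, so Lemma 2 applies. The system is simple because packing and covering rows have different sizes.

To see that $T_C$ is not redundant, take $s=\underline1-C$ and $t=1$. Then $s(C)=0$, while $s(C')\ge1$ for all other $C'\in\mathcal C$. Also $B^Ts\ge\underline1$, because the columns of $B$ have $\alpha>|C|$ ones. Divide $(s,t)$ by $\sum_i s_i-\omega=(\alpha-1)(\omega-1)+1$. By (3) and (4), we obtain a point that violates only the row $T_C$.

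It remains to show that $A^\ge$ is ideal. Form a digraph with a source and the nodes $(j,b)$, where $0\le j\le\omega$ and $1\le b\le\alpha$. It has the following arcs:

- an arc labelled $0$ from the source to $(0,1)$;
- arcs $(j-1,b)\to(j,b)$ labelled $j+(b-1)\omega$;
- unlabelled arcs $(j,b)\to(j,b+1)$.

The covering rows are the label sets of the directed paths from the source to $(\omega,\alpha)$. The covering polyhedron of these paths is integer by the max-flow min-cut theorem. Setting the unlabelled variables to zero gives a face of it, and this face is $P^\ge$. □

## 5 Supports and the Lower Bound

Fix a system as in Theorem 2, and let $w,A,B$ be given by Theorem A. Then $P$ is bounded and contains the rows of $B$. In the coordinates of Section 3, the core rows say $s\ge0$. There remain $m-n$ rows and $n$ nonnegativity constraints. Call these the $m$ *outer constraints*.

**Lemma 5.** *Every outer constraint can be written as $y^Ts\ge jt$, where $j\ge1$, $y\ge0$, and $y$ has at least $\alpha-1$ nonzero entries. On the other hand, if $x\in P$ and $t(x)>0$, then $s(x)$ has at least $\omega+1$ nonzero entries.*

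*Proof.* By (3), the constraint $x_v\ge0$ has this form, with $j=1$ and $y$ a column of $B$. For a row $c$ with $k$ ones, Lemma 1 gives
$$c^Tx-1=(Bc-\underline1)^Ts-(k-\omega)t .$$

Let $c$ be a packing row outside the core. It is strictly satisfied by $w$, so $j=\omega-k\ge1$. The vector $y=\underline1-Bc$ is 0–1 and has $n-\alpha k=\alpha j+1$ ones.

Let $c$ be a covering row. It too is strictly satisfied by $w$, so $j=k-\omega\ge1$. The vector $y=Bc-\underline1$ is nonnegative, and its entries sum to $\alpha k-n=\alpha j-1$. By (1) we have $A^Ty=j\underline1-c$, so no entry of $y$ exceeds $j$. Thus $y$ has at least $\alpha-1/j\geq\alpha-1$ nonzero entries.

Finally, if $x\in P$ and $t(x)>0$, then $B^Ts(x)>0$ by (3). So the sets $B_i$ with $s_i(x)>0$ cover $V$, and there are at least $n/\alpha>\omega$ of them. □

We now test a random set against the constraints and against the vertices. This argument is familiar from Fredman and Khachiyan's inequality for a clutter and its blocker [5].

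**Lemma 6.** *For $0\le q\le1$,*
$$1\le m\,q^{\alpha-1}+\sum_x(1-q)^{|\operatorname{supp}s(x)|},$$
*where the sum is over the vertices $x$ of $P$ with $t(x)>0$.*

*Proof.* Choose a random set $R$ of row indices of $A$, omitting each index independently with probability $q$. By Lemma 5, the probability that $R$ misses the support of $y$ for some outer constraint is at most $mq^{\alpha-1}$.

Suppose $R$ meets all these supports. For small $\delta>0$, the pair $(s,t)=(R,\delta)$ satisfies all outer constraints. Dividing it by $|R|-\omega\delta$ gives the image of a point of $P$. Write this point as a convex combination of vertices with positive coefficients. One of these vertices, say $x$, has $t(x)>0$. Since $s\ge0$ on $P$, it also satisfies $\operatorname{supp}s(x)\subseteq R$. The union bound finishes the proof. □

**Proof of Theorem 2.** By (1), for any $v$, some $\alpha$ rows of $A$ partition $V\setminus\{v\}$. So $P$ has at most $2(\omega+1)^\alpha$ integer points. These include the $B_i$, for which $t=0$. By Theorem A there is at most one fractional vertex besides $w$, and $t(w)<0$. Hence the sum in Lemma 6 has at most $2(\omega+1)^\alpha$ terms.

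Put $q=(\alpha+2)\ln(\omega+1)/(\omega+1)$. If $q\ge1$, the first bound is trivial. Otherwise, Lemma 5 bounds each term by $e^{-q(\omega+1)}=(\omega+1)^{-\alpha-2}$. The sum is then at most $1/2$, so $mq^{\alpha-1}\ge1/2$. This is the first bound.

Now let the core be a web. Since $m\ge n$, we may assume $n\le4^\omega$. For a stable set of size $k=\alpha-t$, the vector $s$ has exactly $h=\omega t+1$ nonzero entries. If $1\le k<\alpha$, such a set is determined by one of its elements and by the distribution of the excess $h$ among its $k$ gaps. So the number of these sets is at most
$$n\binom{h+k-1}{h}\le n\Big(\frac{e(\alpha+h)}h\Big)^h\le n\Big(\frac{e(\alpha+\omega)}\omega\Big)^h .$$
The last bound also holds for $k=0$.

Take $q=1-p$, where $p=\omega/(4e(\alpha+\omega))$. Allowing for one fractional vertex, the sum in Lemma 6 is at most
$$n\sum_{t\ge1}4^{-\omega t-1}+p^{\omega+1}\le\frac4{15}+\frac1{64}<\frac12 .$$
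Hence $m\ge\frac12e^{p(\alpha-1)}$. Finally, $p(\alpha-1)\ge\min\{\alpha,\omega\}/(16e)$ and $16e<44$. □

## 6 Odd Triples and the Exchange Lemma

We describe the covering rows through their blocker. For a family $\mathcal G$, let $b(\mathcal G)$ be the clutter of its minimal transversals. The *minor* $\mathcal G(X,Y)$ consists of the minimal sets among $\{G\setminus Y:G\in\mathcal G,\ G\cap X=\emptyset\}$. If a system has covering part $b(\mathcal G)$, then its minor $(X,Y)$ has covering part $b(\mathcal G(X,Y))$.

Minors of ideal clutters are ideal. We also use two theorems of Lehman.

- The blocker of an ideal clutter is ideal [9].
- A minimal nonideal clutter is either a degenerate projective plane $\{\{1,\dots,k-1\},\{1,k\},\dots,\{k-1,k\}\}$ with $k\ge3$, or its smallest members form a nonsingular square matrix whose row and column sums all equal some $r\ge2$ [10].

**Lemma 7.** *If $\mathcal G$ is ideal and its members meet a set $K$ at most once, then the system $(\{K\},b(\mathcal G))$ has an integer polyhedron.*

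*Proof.* The vertices of $P^\ge$ are the members of $\mathcal G$, and they satisfy $x(K)\le1$. So any other vertex of $P$ is the intersection of the hyperplane $x(K)=1$ with an unbounded edge of $P^\ge$. Such an edge leaves an integer vertex in the direction of a unit vector, so the intersection is integer. □

Let $n\ge15$ be odd, $V=\{1,\dots,n\}$ and $p=n-4$. Let $H$ be the circuit $1,2,\dots,n$, and let $K$ be the set of even elements. The family $\mathcal E$ consists of the edges of $H$ and the following triples, where $c\in K\setminus\{2,n-1\}$:
$$\{5,c,n\}\ \ (c>5),\qquad\{1,c,p\}\ \ (c<p),\qquad\{5,c,p\}\ \ (5<c<p).$$
The family $\mathcal F$ consists of $\mathcal E$ and the following triples, where $c\in K$:
$$\{2,5,c\}\ \ (c>5),\qquad\{c,p,n-1\}\ \ (c<p).$$
The system for Theorem 3 is $(\{K\},b(\mathcal F))$. The reflection $v\mapsto n+1-v$ preserves $K$, $\mathcal E$ and $\mathcal F$. Members of $\mathcal E$ meet $K$ at most once, and the additional triples of $\mathcal F$ meet it twice.

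Each triple is *odd*, meaning that it divides $H$ into three paths of odd length. Adding such rows to an odd circuit is the device of Cornuéjols and Novick [4]. A maximum stable set of $H$ divides $H$ into paths of which only one is odd, so it contains no odd triple. Thus *every minimum vertex cover of $H$ is a transversal of $\mathcal F$.*

**Lemma 8.** *(a) If $v$ lies in a triple of $\mathcal E$, then $\mathcal E(\emptyset,\{v\})$ is ideal.*

*(b) If $v\in K$, then $\mathcal F(\emptyset,\{v\})$ is ideal and its members meet $K$ at most once.*

*Proof.* Colour the path $H-v$ properly with two colours. If an odd triple contains $v$, its other two elements get different colours. So the two-element members of either minor form a bipartite graph. If $v\in K$, each of them meets $K$ at most once. It therefore suffices to show that no triple survives as a minimal set, for then the matrix of the minor is totally unimodular.

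Up to reflection, the tables below cover all cases. They list sets of the form $G\setminus\{v\}$, with $G$ in the family concerned. Every triple avoiding $v$ contains one of the listed sets.

| $v$ | sets for $\mathcal E$ |
|---|---|
| $1$ | $\{n\}$, and $\{c,p\}$ for even $c$ with $4\le c<p$ |
| $5$ | $\{4\}$, and $\{c,p\}$ for even $c$ with $5<c<p$ |
| $4$ | $\{5\},\{1,p\}$ |
| even, $5<v<p$ | $\{5,n\},\{1,p\},\{5,p\}$ |

| $v$ | sets for $\mathcal F$ |
|---|---|
| $2$ | $\{1\},\{p,n-1\}$, and $\{5,c\}$ for even $c>5$ |
| $4$ | $\{5\},\{1,p\},\{p,n-1\}$ |
| even, $5<v<p$ | $\{5,n\},\{1,p\},\{5,p\},\{2,5\},\{p,n-1\}$ |

This proves both parts. □

**Lemma 9.** *Every proper minor of $\mathcal E$ is ideal.*

*Proof.* Otherwise some proper minor $\mathcal E(X,Y)$ is minimal nonideal. By Lemma 8(a), $Y$ meets no triple. So the two-element members of this minor are edges of $H$ within a proper subset of $V$, and they form disjoint paths. This rules out a degenerate projective plane, and also $r=2$.

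Hence $r=3$, and the square matrix $D$ of Lehman's theorem consists of triples of $\mathcal E$. Each has exactly one even element. So $Dx=\underline1$ is solved both by $\frac13\underline1$ and by the restriction of $K$. This contradicts the nonsingularity of $D$. □

The following exchange shows that the packing row compensates for the difference between $\mathcal E$ and $\mathcal F$.

**Lemma 10.** *If $T$ is a transversal of $\mathcal E$ but not of $\mathcal F$, then $T+K=T_1+T_2$ as vectors, for two transversals $T_1,T_2$ of $\mathcal F$.*

*Proof.* By reflection, assume that $T$ misses $\{2,5,c\}$ for some even $c>5$. Then $1,3,4\in T$. Also $n\in T$, because of the edge $\{n-1,n\}$ if $c=n-1$, and because of the triple $\{5,c,n\}$ otherwise. Put
$$T_1=(K\setminus\{2\})\cup\{1,3\},\qquad T_2=(T\setminus\{1,3\})\cup\{2\}.$$
Then $T+K=T_1+T_2$. The set $T_1$ is a minimum vertex cover of $H$, and hence a transversal of $\mathcal F$.

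Since $n,2,4\in T_2$, the set $T_2$ covers all edges of $H$. It meets the triples containing $2$. As $3$ lies in no triple, it also meets the triples of $\mathcal E$ that avoid $1$. Every other triple of $\mathcal F$ contains a pair $\{d,p\}$ with $d<p$ even. If $d\in\{2,4\}$, then $d\in T_2$. If $d>5$, then $T$ meets $\{5,d,p\}$ and $5\notin T$, so $T_2$ meets $\{d,p\}$. □

**Proof of Theorem 3.** Put $r=(n+1)/2$. Every member of $b(\mathcal F)$ covers $H$, and so has at least $r$ elements. The $n$ minimum vertex covers of $H$ are members of size $r$. Their matrix is nonsingular, since its product with the vertex–edge incidence matrix of $H$ is $J+I$ in a suitable order. As $|K|=r-1$, the point $\frac1r\underline1$ is a vertex of $P$. So $P$ is noninteger.

Consider a proper minor $(X,Y)$ of the system.

*Case 1: $Y$ meets $K$.* By Lemma 8(b), $\mathcal F(X,Y)$ is ideal and its members meet $K$ at most once. Lemma 7 gives integrality.

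*Case 2: $Y\cap K=\emptyset$.* Extend vectors by zeros on $X\cup Y$. The polyhedron of the minor is given by $x\ge0$, $x(K)\le1$, and $x(T)\ge1$ for the transversals $T$ of $\mathcal F$ that avoid $Y$.

Let $T$ be a transversal of $\mathcal E$, but not of $\mathcal F$, that avoids $Y$. The sets $T_1,T_2\subseteq T\cup K$ of Lemma 10 also avoid $Y$. So every point of the polyhedron satisfies
$$x(T)=x(T_1)+x(T_2)-x(K)\ge1.$$
Conversely, every transversal of $\mathcal F$ is a transversal of $\mathcal E$. The polyhedron thus equals that of the minor $(X,Y)$ of $(\{K\},b(\mathcal E))$, which is integer by Lemmas 9 and 7.

So the system is combinatorially minimal noninteger.

Finally, let $Z=\{2,5,8,p,n-1\}$. Since $n\ge15$, this set contains no edge of $H$. The members of $\mathcal F$ inside $Z$ are
$$\{2,5,8\},\quad\{5,8,p\},\quad\{8,p,n-1\},\quad\{p,n-1,2\},\quad\{n-1,2,5\}.$$
These are the five triples of cyclically consecutive elements of $Z$. Their blocker is the edge set of a pentagon, and it is a proper minor of $b(\mathcal F)$. □

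## 7 Comments

### 7.1 A Core That Is Not a Web

"Partitionable" cannot be replaced by "web" either. Partitionable graphs on ten vertices with a noncirculant matrix are known [3]. Index the rows by the digits, and define $B$ and $A$ by their columns:

| $B$ | 123 | 234 | 345 | 456 | 167 | 678 | 789 | 890 | 590 | 012 |
|---|---|---|---|---|---|---|---|---|---|---|
| $A$ | 470 | 158 | 269 | 370 | 258 | 149 | 360 | 257 | 148 | 369 |

These matrices satisfy (1) with $\alpha=\omega=3$. Only eight pairs of rows of $B$ have two common elements, whereas the web has ten such pairs. So $A$ is not a web.

Let $\Gamma$ be the union of the paths $1,2,4,5$ and $6,7,9,0$. No column of $A$ contains an edge of $\Gamma$. We can therefore take the rows of $A$ as packing rows and the six sets $T_C$, $C\in E(\Gamma)$, as covering rows.

Let $x\in P$ have image $(s,t)$ with $t>0$. Since $\Gamma$ is bipartite, (4) shows that $s/t$ dominates a convex combination of minimal vertex covers $U$ of $\Gamma$. Each such $U$ has four elements, so $(U,1)$ is the image of the integer vector $B^TU-\underline1$. This vector is nonnegative because every column of $B$ contains an edge of $\Gamma$, and so it lies in $P$. As in the proof of Theorem 1, it follows that $\frac13\underline1$ is the only fractional vertex. By Lemma 2 the system is polyhedrally minimal noninteger.

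### 7.2 Limits of the Results

I do not know whether every solution of (1) is a core. The order of $f(\alpha,\omega)$ also remains open when $\alpha\geq\omega\geq3$. In that range the first bound of Theorem 2 is trivial, and the second applies only to webs.

Theorem 3 is a statement about systems, as is Sebő's characterization of full integrality. By Lemmas 9 and 10, the same polyhedron has a second description whose covering part $b(\mathcal E)$ is minimal nonideal. Theorem 1 does not depend on the description: its polytope is full dimensional, and all its rows define facets.
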